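# Static Tracking Feedback at Polynomial Resolution Is NP-Hard Even with a Known Control Contraction Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric (CCM) can be turned into a tracking controller statically, by finding a geodesic at each instant, or dynamically, by keeping a path in memory. This paper asks whether the memory saves computation that no static feedback could save. We consider polynomially conditioned problems whose model and CCM are efficiently computable. The controllers are sampled, read the current state and reference with inverse-polynomial error, and apply polynomially bounded corrections. The dynamic realization then tracks to inverse-polynomial accuracy in polynomial time per sample. We prove that static controllers can always do the same if and only if P = NP. The hardness applies to every such static law, even one that is only required to halve the error eventually. For deterministic controllers with black-box access to the model, we prove an unconditional exponential tradeoff between memory and model evaluations.

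## I. Introduction

Tracking an arbitrary trajectory of a nonlinear system takes computation both offline and online. Contraction theory [1] and control contraction metrics [2] make the offline part convex. What remains online is to integrate a differential feedback along a path from the reference to the measured state.

The static realization of [2] takes this path to be a minimal geodesic. Several methods reduce its cost. Pseudospectral optimization [3] and heat flow solvers [4] speed up the search for a geodesic, and learning methods replace the search by an explicit feedback function [5], [6]. Wang and Manchester [7] took a different route: they made the path the state of the controller and updated it as the plant evolves. Related ideas appear in time-distributed model predictive control [8] and in a recent tube scheme without online geodesics [9].

The motivation of [7] is that spreading the work over time makes it cheaper. This raises a question that, to our knowledge, has not been studied. *Is the dynamic realization only cheaper than a geodesic solver, or can it be cheaper than every static feedback?* The full state is measured and a static solution exists, so the memory holds no information that the controller needs in principle.

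Known hardness results for stabilization concern analysis and synthesis [10], [11]. Closer to our question, optimal policies of succinctly described Markov decision processes need not have small circuits, under complexity assumptions [12]. Plans generated step by step have been compared with plans accessed at arbitrary positions [13], and stationary equilibria of stochastic games can be hard when nonstationary ones are easy [14]. These results concern finite-state models. In our setting the plant is smooth, a global certificate is given, and no optimality is required.

We show that the advantage of memory can be exponential. The results concern sampled controllers of *polynomial resolution*: their sampling rate, measurement precision and corrective input are polynomially bounded. They have no preview of the reference. The problem data are polynomially conditioned, and the initial error is polynomially bounded.

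1. The dynamic realization reaches inverse-polynomial accuracy with polynomial work per sample. For efficiently computable models, a static controller does so with an NP oracle (Theorem 1). This is a routine discretization of [2], [7], included for comparison.
2. Polynomial-time static controllers exist for all efficiently computable problems if and only if P = NP. Polynomial-size static circuits, designed with unlimited offline effort, exist for all of them if and only if NP ⊆ P/poly (Theorem 3).
3. A deterministic black-box controller for $n$-state plants, with $b$ bits of memory and $J$ model calls per sample, needs $2^b(J+1)\ge 2^{n/3}/\mathrm{poly}(n)$ on our examples (Theorem 4).

The hard plants are time-invariant, with four inputs, a constant input matrix and a global, uniformly bounded CCM. Their references are periodic. Some reference coordinates are exponentially large, although of polynomial bit length. This feature disappears if time-periodic plants are allowed (Remark 2).

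Section II fixes the setting, and Section III gives the upper bounds. Section IV constructs the hard plants and proves the lower bounds. Their CCM is verified in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|\delta\|_M^2=\delta^\top M\delta$. We identify $\mathbb C$ with $\mathbb R^2$. The function $\operatorname{sgn}$ acts on each coordinate, with $\operatorname{sgn}0=1$. The symbols $C$ and $\mathrm{poly}(\cdot)$ denote absolute constants and polynomials that may change from line to line. For complexity classes and the NP-completeness of satisfiability, see [15].

### B. Control Contraction Metrics

Consider a smooth system

$$\dot x=F(x,u):=f(x)+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$

and let $A=\partial F/\partial x$. A smooth matrix function $M(x)$ is a uniformly bounded CCM, with smooth gain $K(x)$ and rate $\lambda>0$, if

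$$0\prec\alpha_1I\preceq M\preceq\alpha_2I,\qquad \frac{d}{dt}\|\delta x\|_M^2\le-2\lambda\|\delta x\|_M^2\tag{2}$$

along (1) and $\dot{\delta x}=(A+BK)\delta x$, for all $(x,u,\delta x)$. This is the condition used in [7]. We write $R=\sqrt{\alpha_2/\alpha_1}$.

A reference $(x^*,u^*)$ is a smooth solution of (1) on $[0,\infty)$. The error $e=x-x^*$ and the correction $v=u-u^*$ satisfy

$$\dot e=g(t,e,v):=F(x^*(t)+e,u^*(t)+v)-F(x^*(t),u^*(t)).\tag{3}$$

A *tracking problem* consists of $(F,M,K)$ satisfying (2), a set of references, and a bound $r\ge1$ on $|e(0)|$. It has *size* $L$ if the following hold.

- The numbers $n,m,r,\lambda,1/\lambda,1/\alpha_1,\alpha_2$ are at most $L$.
- Every reference satisfies $|x^*|,|u^*|\le2^L$.
- For every reference, the function $g(t,e,0)$ and the values of $B,M,K$ at $x^*(t)+e$ are bounded by $L$ on $|e|\le5Rr$. So are their derivatives in $(t,e)$ up to order two.

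A *model call* returns $F$, $M$ and $K$ at a rational point to a requested number of digits. A family of problems indexed by $N$ is *efficient* if its sizes are polynomial in $N$ and one algorithm answers its model calls in time polynomial in $N$, the length of the point and the number of digits.

### C. Digital Controllers

A controller of integer *resolution* $Q\ge2$ has a sampling period $h$ with $1/h\in\{1,\dots,Q\}$. At time $t_k=kh$ it receives a reading $(\hat x,\hat x^*,\hat u^*)$ with coordinates in $Q^{-1}\mathbb Z$. The reading is *admissible* if each coordinate is within $1/Q$ of its true value.

The controller has $b$ bits of memory with fixed initial content. A deterministic map $\Phi$ sends the reading and the memory to a new memory content and a vector $v_k\in Q^{-1}\mathbb Z^m$ with $|v_k|\le Q$. The input on $[t_k,t_{k+1})$ is $u^*(t)+v_k$. The controller is *static* if $b=0$. This does not restrict the workspace used within one evaluation of $\Phi$.

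Every guarantee must hold for all references of the problem, all $|e(0)|\le r$ and all admissible readings. Our upper bounds give

$$|e(t)|\le R\,\mathrm e^{-\lambda t}|e(0)|+\Delta,\qquad t\ge0.\tag{4}$$

Our lower bounds assume only that the controller *halves the error*, meaning $\inf_t|e(t)|\le r/2$.

A sequence of controllers is *polynomial-time* if $Q$ is polynomial in $N$ and $Q,h,\Phi$ are computable in time polynomial in $N$. Costs are measured on readings with coordinates of magnitude at most $2^{L+4}$. No larger readings occur below.

## III. Dynamic and Static Realization

Put $S=1/h$. We represent a path in error coordinates by a polygon $c=(c_0,\dots,c_S)$ with $c_0=0$, and define

$$c'_j=S(c_{j+1}-c_j),\qquad V(t,c)=\max_{j<S}\|c'_j\|_{M(x^*(t)+c_j)}.$$

The path integral and the forward flow of [2], [7] become

$$\kappa_0=0,\quad \kappa_{j+1}=\kappa_j+hK(x^*(t)+c_j)c'_j,\quad c_j^+=c_j+h\,g(t,c_j,\kappa_j).\tag{5}$$

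Both controllers below evaluate (5) using the readings, keep all nodes on the grid $h^3\mathbb Z^n\cap[-S,S]^n$, and output $\kappa_S$ rounded to resolution $Q=h^{-2}$. They output zero, and clear any memory, if a quantity leaves its allowed range. They differ in how they choose $c$.

The *dynamic controller* stores the last computed $c^+$ as $\tilde c$, initially zero. With $\hat e=\hat x-\hat x^*$, it uses the endpoint feedback of [7] in the form

$$c_j=\tilde c_j+(j/S)(\hat e-\tilde c_S).\tag{6}$$

The *static controller* takes the lexicographically first grid polygon with $c_S=\hat e$ that minimizes $\hat V$. Here $\hat V$ is $V$ computed from $\hat x^*$ to accuracy $h^2$.

**Theorem 1.** *For a problem of size $L$ and $0<\Delta\le1$, both controllers satisfy (4) with some $Q=\mathrm{poly}(L/\Delta)$. The dynamic controller uses $\mathrm{poly}(L/\Delta)$ memory bits, and as many bit operations and model calls per sample. For an efficient family, the static controller runs in time polynomial in $N/\Delta$ with an NP oracle.*

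*Proof.* In this proof $O(\cdot)$ hides a factor $\mathrm{poly}(L)$, and $h$ is a sufficiently small inverse polynomial in $L/\Delta$.

Suppose $V(t,c)\le3\sqrt{\alpha_2}\,r$. Then $|c'_j|,|c_j|\le3Rr$ and $\kappa_j=O(1)$. Taylor expansion of (5) gives

$$(c^+)'_j=c'_j+h(A+BK)c'_j+O(h^2),$$

with the matrices evaluated at $(x^*+c_j,u^*+\kappa_j)$. Thus $(c_j^+,(c^+)'_j)$ is within $O(h^2)$ of the time-$h$ solution of (3) and $\dot{\delta x}=(A+BK)\delta x$, started at $(c_j,c'_j)$ with $v=\kappa_j$. By (2),

$$V(t+h,c^+)\le \mathrm e^{-\lambda h}V(t,c)+O(h^2).$$

Reading and rounding errors change each $\kappa_j$ by $O(h^2)$ and each node of $c^+$ by $O(h^3)$. Since $c_S=e(t)+O(h^2)$, the next reading of $e$ differs from $c_S^+$ by $O(h^2)$. Hence (6) changes the nodes and the vectors $c'_j$ by $O(h^2)$. The values $V_k$ of the polygons used by the dynamic controller therefore satisfy

$$V_0\le\sqrt{\alpha_2}|e(0)|+O(h^2),\qquad V_{k+1}\le \mathrm e^{-\lambda h}V_k+O(h^2).\tag{7}$$

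For the static controller, applying (5) and (6) to its previous polygon gives a competitor in the next minimization. At $k=0$ the rounded straight line is a competitor. Since $M\succeq\alpha_1I$ everywhere, the minimizer has $|c'_j|,|c_j|\le3Rr$ whenever the previous value was at most $2\sqrt{\alpha_2}\,r$. On such polygons $\hat V=V+O(h^2)$, so (7) holds again.

By induction, $V_k\le\sqrt{\alpha_2}\,\mathrm e^{-\lambda t_k}|e(0)|+O(h)\le2\sqrt{\alpha_2}\,r$, and no quantity leaves its range. Finally, $|e(t)|\le V_k/\sqrt{\alpha_1}+O(h)$ on $[t_k,t_{k+1}]$, which gives (4).

A grid polygon has polynomial bit length, and (5), (6) and $\hat V$ need $O(S)$ model calls. For an efficient family, the minimizer is found by binary search with an NP oracle. ∎

*Remark 1.* The dynamic controller omits the covariant derivative term of [7] and never optimizes its path. The separation below is due to the memory alone.

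## IV. A Hard Example

Fix a predicate $\pi:\{\pm1\}^N\times\{\pm1\}^N\to\{0,1\}$. We call $w$ a *witness* for $p$ if $\pi(p,w)=1$. Throughout, $N$ exceeds a suitable absolute constant, and we do not optimize exponents.

The plant has a slowly decaying coordinate $\sigma$, which is pushed up whenever a witness is missing. Near $\sigma=0$, a witness must be entered through the input in the first half of each period. For $\sigma\ge6$, it must be entered in the second half. Between the two halves, the registers are erased in both regions but not at intermediate values of $\sigma$.

A reference at $\sigma=0$ thus displays a witness and then forgets it, before a plant at $\sigma=7$ needs it. A stored path between them crosses the intermediate region and keeps the witness. A static controller has to find one again.

### A. The Periodic Core

Let $\vartheta:\mathbb R\to[0,1]$ be the standard smooth nondecreasing step built from $\mathrm e^{-1/s}$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Define

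$$\operatorname{cut}(s)=s\,(1-\vartheta(|s|-2)),\qquad \operatorname{bump}(s)=\vartheta(4s)\vartheta(4-4s).$$

The function $\operatorname{cut}$ acts on each real coordinate of a vector. It is the identity on $[-2,2]$, with $|\operatorname{cut}|\le3$ and $\operatorname{cut}'\le1$. The function $\operatorname{bump}$ equals $1$ on the support of $\vartheta'$. Set

$$T=2N+4,\quad\gamma=N^{-2},\quad\nu=N^{-4},\quad\Lambda=2N^{10},\quad\epsilon=N^{-15}.$$

The core state is $y=(\sigma,\xi)$, where $\xi=(\eta,\zeta)$ consists of two registers in $\mathbb R^N$. It is driven by a scalar $z$. For a given $p$, define the penalties

$$P_l(\eta)=1-\pi(p,\operatorname{sgn}\eta)\prod_{i=1}^N\vartheta(|\eta_i|-l),\qquad l=0,1.$$

They are smooth, because the product vanishes near the coordinate hyperplanes. They satisfy $0\le P_l\le1$ and $|\partial_iP_l|\le C$, with $\partial_iP_l=0$ when $|\eta_i|\ge2$. Moreover,

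$$P_0(\zeta)\le P_1(\eta)+\vartheta(|\zeta-\eta|^2).\tag{8}$$

This is immediate if $|\zeta-\eta|\ge1$ or $P_1(\eta)=1$. Otherwise $\operatorname{sgn}\zeta=\operatorname{sgn}\eta$ and $|\zeta_i|\ge|\eta_i|-1$, so $P_0(\zeta)\le P_1(\eta)$.

Let $\chi_0=\vartheta(\sigma)-\vartheta(\sigma-5)$ and $X=\vartheta(\sigma-2)$. Divide the period into slots $[j-1,j]$, $1\le j\le T$. Each slot has a penalty rate $a_j$ and a register vector field $Z_j$, as in the table. There $1\le i\le N$, and unlisted components are zero.

| Slot $j$ | Purpose | $a_j$ | $Z_j$ |
|---|---|---|---|
| $i$ | load $\eta_i$ | $0$ | $\Lambda(z-\eta_i)$ in component $\eta_i$ |
| $N+1$ | first test | $(1-X)P_1(\eta)$ | $0$ |
| $N+2$ | erase | $0$ | $-N(\eta-\chi_0\operatorname{cut}\eta,\ \zeta)$ |
| $N+3$ | idle | $0$ | $0$ |
| $N+3+i$ | load $\zeta_i$ | $0$ | $\Lambda(z-\zeta_i)$ in component $\zeta_i$ |
| $T$ | second test | $XP_0(\zeta)+(1-X)\vartheta(\lvert\zeta-\eta\rvert^2)$ | $0$ |

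Put $\psi_j(\tau)=\vartheta'(\tau-j+1)$ on $[0,T]$, extended periodically. It has integral one over slot $j$ and vanishes elsewhere in the period. The core vector field is

$$Y(\tau,y,z)=Y_0(y)+\sum_{j=1}^T\psi_j(\tau)\,(\epsilon a_j,Z_j),\qquad Y_0(y)=-(\epsilon\gamma\sigma,\nu\xi).\tag{9}$$

### B. The Plant and Its References

We now store $\tau$ and $p$ in states $\theta\in\mathbb C$ and $\rho\in\mathbb R^N$, driven by $\omega=(\omega_1,\omega_2)\in\mathbb C\times\mathbb R$. Let $\Omega$ be the angular frequency of period $T$, and put $\ell=N^{50}$ and $\Theta=2^\ell$.

For an integer $k$, let $\operatorname{bin}(k)\in\{\pm1\}^N$ encode the binary digits of $k\bmod2^N$. For $0\le s\le1$, set $\operatorname{bin}(k+s)=(1-\vartheta(s))\operatorname{bin}(k)+\vartheta(s)\operatorname{bin}(k+1)$.

The plant has state $x=(y,\Theta\theta,\Theta\rho,z,\Theta\omega)\in\mathbb R^{3N+7}$, input $u=(u_z,u_\omega)\in\mathbb R^4$, and dynamics

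$$\begin{aligned}
\dot y&=\varphi\,Y(\tau,y,z)+(1-\varphi)N^{27}Y_0(y),\\
\dot\theta&=(\mathrm i\Omega-1)\theta+\operatorname{cut}\omega_1, &\dot\rho&=-\rho+\operatorname{bin}\omega_2,\\
\dot z&=-z+u_z, &\dot\omega&=-\omega+u_\omega/\Theta.
\end{aligned}\tag{10}$$

Here $Y$ is evaluated with $\tau=\arg\theta/\Omega$ and $p=\operatorname{sgn}\rho$. The cutoff is

$$\varphi=\big[1-\vartheta(\ell^2D+\ell^2|\operatorname{cut}\omega_1-\theta|^2)\big]\big[1-\vartheta(\ell^{-1}\ln(1+|y|^2+z^2))\big],$$

where $D=(|\theta|^2-1)^2+\sum_i(\rho_i^2-1)^2$. On $\{D<1\}$, the phase $\tau$ is smooth modulo $T$ and $\operatorname{sgn}\rho$ is locally constant. Hence (10) is smooth.

For each pair with $\pi(p,w)=1$ we define a $T$-periodic reference.

- Take $\theta^*=\omega_1^*=\mathrm e^{\mathrm i\Omega t}$ and $\rho^*=p$. Let $\omega_2^*\in[0,2^N)$ be the integer with $\operatorname{bin}\omega_2^*=p$.
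- Take $z^*=3w_i\operatorname{bump}(t-i+1)$ in slot $i\le N$, and $z^*=0$ in the other slots. The last line of (10) then determines $u^*$.
- Take $\sigma^*=0$ and $\zeta^*=0$. Let $\eta^*$ be the periodic solution of the $\eta$-equation of (9), which is linear and stable at $\sigma=0$.

We have $|\eta^*|_\infty\le3$, so $\varphi=1$. In slot $N+1$ we have $|\eta^*-3w|_\infty\le6\mathrm e^{-\Lambda}+3\nu T<1$, so $P_1(\eta^*)=0$. From the end of slot $N+2$ to the end of the period, $|\eta^*|_\infty\le3\mathrm e^{-N}$, so $a_T=0$. Both tests are therefore passed, and $\sigma^*=0$ solves its equation.

Let $\mathcal P_\pi$ be the tracking problem with these references, $r=7$, and the CCM of Lemma 6. By that lemma, its size is $\mathrm{poly}(N)$, and a model call takes polynomial time and two values of $\pi$.

### C. Extracting a Witness

**Theorem 2.** *Consider a controller with resolution $Q\le2^{N/4}$, $b$ bits of memory and update map $\Phi$. Given $p$, one can compute a list $\mathcal W(p)\subseteq\{\pm1\}^N$ with $2^b\mathrm{poly}(N,Q)$ bit operations and evaluations of $\Phi$, and no other access to $\pi$, such that the following holds. If $\pi(p,w)=1$ but $\mathcal W(p)$ contains no witness for $p$, then along the reference $(p,w)$ there are an initial error of norm $7$ and admissible readings for which*

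$$|e(t)|\ge6\quad\text{for all }t\ge0.$$

*Proof.* Start the plant at $x^*(0)$, except that $\sigma(0)=7$. Subscripts denote blocks of $e$. For example, $e_\theta=\Theta(\theta-\theta^*)$.

*Step 1: bounds for all readings.* Since $|v|\le Q$, we have $|e_z|,|e_\omega|\le Q$. Thus $\operatorname{cut}\omega_1=\omega_1$ and $\operatorname{bin}\omega_2=p$, which gives $|e_\theta|\le Q$ and $e_\rho=0$. The region

$$|\xi|_\infty\le Q+3,\qquad0\le\sigma\le CN^2$$

is invariant under both $Y$ and $Y_0$, and hence under (10). It follows that $\varphi=1$ at all times, and that $|\tau-t|\le CNQ/\Theta$ modulo $T$. In particular, $\psi_j(\tau(t))$ vanishes outside slot $j$, and its integral over that slot is within $2^{-\ell/2}$ of one.

*Step 2: the second loading window.* Suppose $\sigma(kT)\ge7$. Since $a_j\ge0$, we have $\sigma\ge7\mathrm e^{-\epsilon\gamma T}\ge6$ throughout this period. Thus $\chi_0=0$ and $X=1$.

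Let $t_a=kT+N+3$ and $t_b=t_a+N$, which are sampling times. The erase slot gives $|\xi(t_a)|_\infty\le2(Q+3)\mathrm e^{-N}$. As $Q\le2^{N/4}$, we obtain $|e_\xi(t_a)|_\infty\le1/(16Q)$.

Let $\bar x^*$ be $x^*$ with $\eta^*$ replaced by zero. On $[t_a,t_b]$ we have $|\bar x^*-x^*|_\infty\le1/(8Q)$. On this window, $\bar x^*$ and $u^*$ depend only on $p$ and $t\bmod T$, and not on $w$. Up to a forcing term of size at most $2^{-\ell/2}$, the error satisfies

$$\begin{aligned}
\dot e_\sigma&=-\epsilon\gamma e_\sigma,\qquad \dot e_\eta=-\nu e_\eta,\qquad\dot e_\rho=-e_\rho,\\
\dot e_{\zeta_i}&=\Lambda\psi_{N+3+i}(t)(e_z-e_{\zeta_i})-\nu e_{\zeta_i},\\
\dot e_\theta&=(\mathrm i\Omega-1)e_\theta+e_{\omega_1},\qquad(\dot e_z,\dot e_\omega)=-(e_z,e_\omega)+v.
\end{aligned}\tag{11}$$

This linear system does not involve $\pi$. Measure distance by the largest modulus of a real or complex component. By diagonal dominance, the distance between two solutions of (11) with the same input does not increase.

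*Step 3: the list.* A *trial* starts from a memory content and an initial value $\bar e$ with $\bar e_\xi=0$ and $\bar e_\rho=0$. Each of the remaining seven real coordinates is a multiple of $1/(16Q)$ of magnitude at most $Q+CN^2$. There are $2^b\mathrm{poly}(N,Q)$ trials.

A trial runs $\Phi$ in closed loop with (11) on $[N+3,2N+3]$. At each sample it computes $(\bar x^*+\bar e,\bar x^*,u^*)$ to accuracy $1/(8Q)$ and rounds to the nearest multiples of $1/Q$ to form the reading. At the end it computes $\bar e_\zeta$ to accuracy $1/8$ and adds the resulting sign vector to $\mathcal W(p)$.

The coefficients of (11), their time derivatives and the solutions are bounded by $\mathrm{poly}(N,Q)$, and local integration errors are not amplified. Euler's method therefore carries out a trial with $\mathrm{poly}(N,Q)$ bit operations and evaluations of $\Phi$.

*Step 4: the plant follows a trial.* Choose the trial that has the controller's actual memory content at $t_a$ and the initial value nearest to $e(t_a)$. On $[t_a,t_b)$, give the controller the readings of this trial. It then produces the same inputs as in the trial, so Step 2 gives $|e-\bar e|_\infty\le1/(8Q)$ throughout the window. Each coordinate of each reading has error at most

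$$\frac1{8Q}+\frac1{8Q}+\frac1{8Q}+\frac1{2Q}<\frac1Q,$$

so these readings are admissible. Outside the windows, use nearest rounding.

*Step 5: the second test fails.* The trial records the signs of a vector within $1/4$ of $\zeta(t_b)$, and these signs are not a witness. Hence either $\operatorname{sgn}\zeta(t_b)$ is not a witness or some $|\zeta_i(t_b)|\le1/4$. In both cases $P_0(\zeta)=1$. This persists through slot $T$, where $\dot\zeta=-\nu\zeta$. Since $\gamma T\le1/16$,

$$\sigma((k+1)T)\ge \mathrm e^{-\epsilon\gamma T}(7+\epsilon/2)\ge7.$$

Induction on $k$ gives $|e(t)|\ge\sigma(t)\ge6$ for all $t$. ∎

*Remark 2.* The large scale $\Theta$ is used only to store the phase and the instance in plant states. If time-periodic plants are allowed, as in [2], the same proof applies to $\dot y=Y(t,y,z)$, $\dot z=-z+u$, with $p$ and $t\bmod T$ given to the controller. This plant has one input, and its references satisfy $|x^*|_\infty\le3$. Its CCM comes from Lemma 5 and the backstepping step of Lemma 6.

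### D. The Cost of Static Feedback

**Theorem 3.** *The following are equivalent.*

1. *P = NP.*
2. *Every efficient family of tracking problems has polynomial-time static controllers that satisfy (4) with $\Delta=1/(2N)$.*
3. *Every efficient family has polynomial-time controllers with $O(\log N)$ bits of memory that halve the error.*

*If polynomial-time controllers are replaced by polynomial-size Boolean circuits of polynomial resolution, then 2) and 3) are each equivalent to NP ⊆ P/poly.*

*Proof.* Theorem 1 shows that 1) implies 2). Since $\Delta\le r/2$, 2) implies 3).

Assume 3). Let $\pi_N(p,w)=1$ when $p$ encodes, with padding, a Boolean formula in at most $N$ variables that $w$ satisfies. The family $\mathcal P_{\pi_N}$ is efficient by Lemma 6. For large $N$, its controllers have $Q\le2^{N/4}$. By Theorem 2, $\mathcal W(p)$ contains a satisfying assignment whenever one exists. The list can be computed and checked in polynomial time, so P = NP.

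For circuits, the same reduction gives polynomial-size circuits for satisfiability. Conversely, such circuits can replace the oracle in Theorem 1. ∎

When the controller learns about the problem only through model calls, no complexity assumption is needed.

**Theorem 4.** *Consider a deterministic algorithm with resolution $Q$ and $b$ bits of memory. Suppose it makes at most $J$ model calls per sample and, apart from the readings, has no other access to the problem. If it halves the error for every $\mathcal P_\pi$ of dimension $n=3N+7$, then*

$$2^b(J+1)\ge\frac{2^N}{\mathrm{poly}(N,Q)}.\tag{12}$$

*Proof.* We may assume $Q\le2^{N/4}$, since otherwise $Q^4>2^N$. Fix $p$ and compute $\mathcal W(p)$ with $\pi\equiv0$. At most $2^b(J+1)\mathrm{poly}(N,Q)$ strings occur in the list or as second arguments of $\pi$ in model calls.

If (12) fails, some string $w$ occurs in neither way. Change $\pi$ to $1$ at $(p,w)$ only. All the model calls return the same answers, so the list is unchanged and contains no witness. By Theorem 2, the algorithm does not halve the error along the reference $(p,w)$. ∎

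*Remark 3.* At polynomial resolution, (12) forces a static controller to make exponentially many model calls at some reading. The dynamic controller of Theorem 1 solves the same problems with polynomially many. Theorem 3 covers any geodesic solver restarted at each sample with a polynomial budget. Its circuit version covers feedforward networks of polynomial size evaluated in finite precision, however they are trained.

## V. Conclusion

We have shown that the path stored by a dynamic CCM controller can replace an NP-hard online computation. For sampled controllers of polynomial resolution without reference preview, efficient static tracking is possible for all efficient families exactly when P = NP. In the deterministic black-box setting, the gap is exponential unconditionally. These are worst-case results in growing dimension, and they use a moving reference. Whether a similar gap occurs for set-point stabilization, or for polynomial models and metrics of fixed degree, remains open.

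## Appendix

For a quadratic form $G(\tau,y;\delta y)$ and a vector field $Y$, let $\mathcal L_YG$ be the derivative of $G$ at fixed $\tau$ along $\dot y=Y$ and $\dot{\delta y}=\partial_yY\,\delta y+\partial_zY\,\delta z$.

**Lemma 5.** *For each $p$ there are a smooth $T$-periodic quadratic form $G$ and a smooth $T$-periodic row vector $K_y(\tau,y)$ with*

$$|K_y|\le1,\qquad\tfrac12N^{-21}|\delta y|^2\le G\le2|\delta y|^2,\qquad|\partial_\tau G|\le|\delta y|^2.$$

*For all $(\tau,y,z)$ and $\delta z=K_y\delta y$, they satisfy*

$$\partial_\tau G+\mathcal L_YG\le-\tfrac12N^{-25}|\delta y|^2,\qquad\mathcal L_{Y_0}G\le-\tfrac12N^{-25}|\delta y|^2.\tag{13}$$

*The form $G_0=G|_{\tau=0}$ does not depend on $y$ or $p$.*

*Proof.* Put $H=N^4$ and $\mu=N^{-6}$, so that $\Lambda\mu=2H$. Define

$$\chi_1=\vartheta(\sigma-1)-\vartheta(\sigma-4),\qquad\beta=1-\vartheta(\sigma-3),\qquad d=\delta\zeta-\beta\,\delta\eta,$$

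$$U=2X'(\sigma)P_1(\eta),\qquad E=U\,\delta\sigma^2+H\chi_1|\delta\eta|^2.$$

Let $K_y\delta y=\operatorname{bump}(\tau-j+1)\,\beta\,\delta\eta_i$ in slot $j=N+3+i$, $1\le i\le N$, and $K_y=0$ otherwise. At the ends of the slots we prescribe the forms

$$\begin{aligned}
q_i&=\mu(|\delta\eta|^2+2|\delta\zeta|^2)+3H\textstyle\sum_{l\le i}\delta\eta_l^2,&&0\le i\le N,\\
q_{N+1}&=E+\mu(8|\delta\eta|^2+2|\delta\zeta|^2),\\
q_{N+2}&=E+\mu(7|\delta\eta|^2+2|\delta\zeta|^2),\\
q_{N+3+i}&=E+\mu(5|\delta\eta|^2+|d|^2)+2H\textstyle\sum_{l\le i}d_l^2,&&0\le i\le N,
\end{aligned}$$

and $q_T=q_0$. In slot $j$, put $s=\vartheta(\tau-j+1)$ and

$$q=(1-s)q_{j-1}+sq_j,\qquad G=\delta\sigma^2+\epsilon q.$$

Since $\frac\mu2|\delta\xi|^2\le q_j\le CH|\delta y|^2$, the stated bounds on $G$ and $\partial_\tau G$ hold.

Let $\mathcal D_jq$ be the derivative of $q$ along $\dot\xi=Z_j$ and its variational equation, with $\tau,\sigma,\delta\sigma$ frozen. We claim that, wherever $\psi_j\ne0$,

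$$I_j:=q_j-q_{j-1}+\mathcal D_jq+2\,\delta\sigma\,\delta a_j\le CN^{-3}\delta\sigma^2.\tag{14}$$

*Loading $\eta_i$.* Here $\delta z=0$, so $I_j\le(3H-2\Lambda\mu)\delta\eta_i^2\le0$.

*First test.* We have $q_j-q_{j-1}\le U\delta\sigma^2-H|\delta\eta|^2$ and

$$2\,\delta\sigma\,\delta a_j\le-U\delta\sigma^2+C\sqrt N|\delta\sigma||\delta\eta|.$$

Completing the square gives $I_j\le(CN/H)\delta\sigma^2$.

*Erasing.* Where $X'\ne0$ we have $\chi_0=1$. There, $\dot\eta_i=0$ if $|\eta_i|\le2$, and $\partial_iP_1=0$ otherwise. So $U$ is constant along $Z_j$. The variations obey $\dot{\delta\zeta}=-N\delta\zeta$ and

$$\dot{\delta\eta}_i=-N(1-\chi_0\operatorname{cut}'\eta_i)\,\delta\eta_i+N\chi_0'\operatorname{cut}(\eta_i)\,\delta\sigma.$$

The first term is dissipative, and $\chi_1\chi_0'=0$. Hence

$$I_j\le-\mu|\delta\eta|^2+C\mu N^{3/2}|\delta\eta||\delta\sigma|\le C\mu N^3\delta\sigma^2.$$

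*Idle slot.* Here $I_j=\mu(|d|^2-2|\delta\eta|^2-2|\delta\zeta|^2)\le0$.

*Loading $\zeta_i$.* Here $\delta z=\beta\,\delta\eta_i$, so $\dot d_i=-\Lambda d_i$. The other terms of $q$ are constant, and $I_j\le(2H-2\Lambda\mu)d_i^2\le0$.

*Second test.* From $|\delta\zeta|^2\le2|d|^2+2|\delta\eta|^2$ we get $q_T-q_{T-1}\le-E-H|d|^2$. Also,

$$\begin{aligned}
\delta a_T={}&X'\big[P_0(\zeta)-\vartheta(|\zeta-\eta|^2)\big]\delta\sigma+X\nabla P_0\cdot\delta\zeta\\
&+2(1-X)\vartheta'(|\zeta-\eta|^2)\,(\zeta-\eta)\cdot(\delta\zeta-\delta\eta).
\end{aligned}$$

By (8), the first term contributes at most $U\delta\sigma^2$ to $2\,\delta\sigma\,\delta a_T$. Since $X\beta\le\chi_1$, we have $X|\delta\zeta|\le|d|+\chi_1|\delta\eta|$. Where $X\ne1$ we have $\beta=1$, so $\delta\zeta-\delta\eta=d$. Therefore

$$I_T\le-H\chi_1|\delta\eta|^2-H|d|^2+C\sqrt N|\delta\sigma|\,(|d|+\chi_1|\delta\eta|)\le(CN/H)\delta\sigma^2.$$

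This proves (14).

In slot $j$, the quantity $\epsilon^{-1}(\partial_\tau G+\mathcal L_YG)$ is the sum of $\psi_jI_j-2\gamma\delta\sigma^2$ and two further contributions.

- The leak $-\nu\xi$ contributes at most $C\nu N\delta\sigma^2-\nu\mu|\delta\xi|^2$. Indeed, $U$ is the only coefficient of $q$ that depends on $\xi$, and $|\eta\cdot\nabla_\eta U|\le CN$.
- The motion of $\sigma$ and $\delta\sigma$ inside $q$ contributes at most $C\epsilon H|\delta y|^2$. Indeed, $|\partial_\sigma q|\le CH|\delta y|^2$, this derivative is supported in $0\le\sigma\le6$, and $|\dot\sigma|\le C\epsilon$ there. Also $|U|\le C$ and $|\dot{\delta\sigma}|\le C\epsilon\sqrt N|\delta y|$.

The total is at most

$$(CN^{-3}-2N^{-2})\delta\sigma^2-N^{-10}|\delta\xi|^2+CN^{-11}|\delta y|^2\le-\tfrac12N^{-10}|\delta y|^2.$$

This is the first inequality in (13). Dropping all terms that contain $\psi_j$ gives the second. ∎

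**Lemma 6.** *System (10) satisfies (2) globally with $\lambda=N^{-26}$, $\alpha_1=N^{-22}$ and $\alpha_2=4$. The problem $\mathcal P_\pi$ has size $\mathrm{poly}(N)$, and each model call can be answered in polynomial time from two values of $\pi$.*

*Proof.* Put $\varphi_1=1-\vartheta(D)$ and

$$\bar G=\varphi_1G+(1-\varphi_1)G_0,\qquad\bar K_y=\varphi_1K_y,$$

with $\tau$ and $p$ as in (10). These are globally smooth. Let $\bar G'$ be the derivative of $\bar G$ due to the motion of $(\theta,\rho)$. We first consider variations with $\delta z=\bar K_y\delta y$ and $\delta\omega=0$.

Where $\varphi\ne0$, we have $\varphi_1=1$ locally and

$$|\dot\tau-1|=\Omega^{-1}\big|\operatorname{Im}\big((\operatorname{cut}\omega_1-\theta)/\theta\big)\big|\le CN/\ell.$$

There (13) gives $\bar G'+\mathcal L_Y\bar G\le-\frac13N^{-25}|\delta y|^2$. On the support of $\varphi_1$ we have $|\dot\tau|,|\dot D|\le CN$. Hence, everywhere,

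$$\bar G'+N^{27}\mathcal L_{Y_0}\bar G\le(CN-\tfrac12N^2)|\delta y|^2\le-|\delta y|^2.$$

The derivative of $\bar G$ along (10) is the convex combination of these two expressions, with weights $\varphi$ and $1-\varphi$, plus twice the $\bar G$-inner product of $\delta y$ with

$$(Y-N^{27}Y_0)\,\delta\varphi+\varphi\,\partial_\tau Y\,\delta\tau.\tag{15}$$

Write $W=(1+|y|^2+z^2)^{1/2}$. Then $|Y-N^{27}Y_0|$ and $|\partial_\tau Y|$ are at most $N^{24}W$, and $|\nabla_{(y,z)}\varphi|\le C/(\ell W)$. The part of (15) due to $(\delta y,\delta z)$ is therefore at most $CN^{-26}|\delta y|$. On the support of $\varphi$ we have $W\le \mathrm e^{3\ell/8}$, so the part due to $(\delta\theta,\delta\rho)$ is at most

$$\mathrm{poly}(N)\,\mathrm e^{3\ell/8}|(\delta\theta,\delta\rho)|\le2^{-N}\Theta|(\delta\theta,\delta\rho)|.$$

Finally, $\Theta^2|(\delta\theta,\delta\rho)|^2$ decays at rate $2$.

Split the state as $x_a=(y,\Theta\theta,\Theta\rho)$ and $x_b=(z,\Theta\omega)$, so that $\dot x_a=f_a(x_a,x_b)$ and $\dot x_b=-x_b+u$. Define $M_a(x_a)$ and $K_a(x_a)$ by

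$$\|\delta x_a\|_{M_a}^2=\bar G+\Theta^2|(\delta\theta,\delta\rho)|^2,\qquad K_a\delta x_a=(\bar K_y\delta y,0).$$

When $\delta x_b=K_a\delta x_a$, the preceding estimates give

$$\frac d{dt}\|\delta x_a\|_{M_a}^2\le-\tfrac14N^{-25}|\delta x_a|^2\le-2\lambda\|\delta x_a\|_{M_a}^2.\tag{16}$$

We finish with a standard backstepping step, applied to the differential dynamics (compare [16]). For an arbitrary variation, put $\delta_b=\delta x_b-K_a\delta x_a$ and define

$$\|\delta x\|_M^2=\|\delta x_a\|_{M_a}^2+|\delta_b|^2,$$

$$K\delta x=\delta x_b+\frac d{dt}(K_a\delta x_a)-\Big(\frac{\partial f_a}{\partial x_b}\Big)^{\!\top}M_a\delta x_a-\lambda\delta_b.$$

The right side is linear in $\delta x$, with coefficients that depend on $x$ but not on $u$. A nonzero $\delta_b$ adds $2\,\delta x_a^\top M_a(\partial f_a/\partial x_b)\delta_b$ to the derivative in (16). The derivative of $|\delta_b|^2$ is the negative of this term minus $2\lambda|\delta_b|^2$. This proves the decay inequality in (2). The bounds on $M$ follow from $|K_a|\le1$ and $\frac12N^{-21}I\preceq M_a\preceq2I$.

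Within distance $5Rr=70N^{11}$ of a reference, we have $\varphi=\varphi_1=1$, $\operatorname{cut}\omega_1=\omega_1$ and $\operatorname{bin}\omega_2=\operatorname{sgn}\rho=p$. The error equations for $\theta,\rho,z,\omega$ are then linear with bounded constant coefficients. All other entries of $g$, $M$ and $K$ are functions of $(\tau,y,z)$ and $\dot\tau$, with polynomially bounded derivatives on this region. These arguments in turn have polynomially bounded derivatives in $(t,e)$. Since $|x^*|,|u^*|\le2^{\mathrm{poly}(N)}$, the size is $\mathrm{poly}(N)$.

The formulas for $F$, $M$ and $K$ involve only arithmetic, $\arg$, $\ln$, binary digits, $\vartheta$ and its derivatives, and the two values $\pi(\operatorname{sgn}\rho,\operatorname{sgn}\eta)$ and $\pi(\operatorname{sgn}\rho,\operatorname{sgn}\zeta)$. Scaling by $\Theta$ costs $\ell$ extra digits. Model calls therefore take polynomial time. ∎
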